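# Preemptive Deadline Scheduling in Almost-Linear Time via Gadgets for Capacitated Bicliques

Claude

*Autonomous unpublished manuscript*

## Abstract

Scheduling $n$ jobs with release times and deadlines on identical machines, with preemption allowed, is a classical application of maximum flow. The network, introduced by Horn in 1974, can have $\Theta(n^2)$ arcs, and to our knowledge no subquadratic algorithm for the problem was known. We give an exact deterministic algorithm that takes $n^{1+o(1)}\log^{O(1)}U$ time for integer data bounded by $U$, for any number of machines. It returns an explicit schedule with $O(n\log n)$ preemptions. The result follows from a general theorem: if a directed network is given as a list of complete bipartite graphs with capacitated arcs, then maximum flows and minimum-cost flows can be computed in time almost linear in the length of the list. Our method replaces each dense component by logarithmically many star-shaped gadgets, as Veldt, Benson and Kleinberg did for cardinality-based submodular functions. We prove that sparse gadgets with fixed capacities cannot do this job. We use instead gadgets whose capacities grow as the square root of the flow they carry.

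## 1 Introduction

An instance of *preemptive deadline scheduling* consists of $m$ identical machines and $n$ jobs. Job $j$ must receive $p_j$ units of processing within its window $[r_j,d_j)$. A job may be interrupted and resumed on any machine, but it may not run on two machines at once, and each machine runs one job at a time. The task is to find a schedule or to show that none exists. This problem is the feasibility test underlying machine minimization, maximum lateness [16], and scheduling with controllable processing times [22].

Horn [14] reduced the problem to maximum flow, and his reduction remains the standard solution [17, 22]. Faster flow algorithms have lowered its runtime from cubic to essentially quadratic [2, 3, 8]. They cannot lower it further, because the network itself can have quadratic size.

The network does have a short description. Its arcs can be grouped into complete bipartite graphs, or *bicliques*, with nearly linear total number of nodes. Such descriptions have long been used to speed up graph algorithms [10]. If the arcs of a biclique are uncapacitated, it can be replaced by a star through one new node. Cabello, Cheng, Cheong and Knauer [4] combine this replacement with fast maximum flow to solve geometric matching problems. It also works for scheduling on one machine. With several machines, however, the capacities of individual arcs are what prevent a job from running in parallel with itself, and a star loses them.

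We show how to keep these capacities. Our main theorem (Theorem 7) computes exact maximum flows and minimum-cost flows in time almost linear in the size of a biclique description. It gives an almost-linear algorithm for preemptive deadline scheduling (Theorem 8), which for polynomially bounded data is optimal up to a factor $n^{o(1)}$. It also applies to machines of different speeds, to matrices with prescribed row and column sums, and to edge cuts in geometric intersection graphs.

Our starting point is the sparse reduction of Veldt, Benson and Kleinberg [23]. They approximate a dense component by a sum of a few star-shaped gadgets, and bound the number needed by spacing parameters geometrically. We find a family of gadgets for which the same plan works on a directed biclique. The capacities in these gadgets depend on the flow, so the reduced problem is not an ordinary flow problem. We show that it can still be solved approximately in almost-linear time. We then show that residual networks keep a short biclique description, so that the approximation can be repeated until it is exact.

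## 2 Background on Scheduling Networks and Graph Gadgets

All scheduling data are nonnegative integers bounded by $U\ge2$, with $p_j\ge 1$. We may assume $m\le n$. The notation $\tilde O$ hides factors polylogarithmic in the input size and in $U$.

**Horn's network.** The release times and deadlines cut the time axis into fewer than $2n$ intervals $I_k$. Let $E_k$ be the set of jobs whose windows contain $I_k$. The network has three kinds of arcs:

- an arc of capacity $p_j$ from the source to each job $j$;
- an arc of capacity $|I_k|$ from each job in $E_k$ to a node $k$;
- an arc of capacity $m|I_k|$ from each node $k$ to the sink.

A schedule exists exactly when some flow saturates the source arcs [14]. If the flow is integral, McNaughton's rule [19] gives a schedule that preempts only at integer times.

Federgruen and Groenevelt [11] extend this to *uniform* machines with speeds $v_1\ge\dots\ge v_m>v_{m+1}=0$. Node $k$ is replaced by one node $(k,i)$ for each $i$ with $v_i>v_{i+1}$. Each job in $E_k$ has an arc of capacity $(v_i-v_{i+1})|I_k|$ to $(k,i)$, and the arc from $(k,i)$ to the sink has $i$ times this capacity. We write $q$ for the number of distinct speeds.

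**Gadget reductions.** The minimum cut in Horn's network has value
$$
\min_{S}\ \sum_{j\notin S}p_j+\sum_k |I_k|\min\{m,\ |S\cap E_k|\}, \tag{1}
$$
where $S$ ranges over sets of jobs. This is a sum of concave functions of cardinalities, the setting of [23]. There, a graph $G$ on nodes $V\cup\mathcal A\cup\{s,t\}$ is said to *model* the set function
$$
\hat f(S)=\min_{T\subseteq\mathcal A}\mathbf{cut}_G(\{s\}\cup S\cup T),\qquad S\subseteq V.
$$
Veldt et al. model any nonnegative concave cardinality function on $k$ elements to within $1+\varepsilon$ using $O(\varepsilon^{-1}\log k)$ gadgets. Their symmetric gadget has two auxiliary nodes joined by an arc, with an arc from every element to the first and an arc from the second to every element. We use the same shape.

Applying their reduction to (1) directly does not help, since $\sum_k|E_k|$ can already be quadratic. We need a gadget that serves many intervals at once.

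## 3 Sparse Reductions via Square-Root Gadgets

This section states the ingredients of the algorithm. Proofs are in Appendix A.

### 3.1 The block flow problem

**Definition 1.** A *block* $(A,B,u,c)$ consists of disjoint nonempty node sets $A,B$, a positive integer $u$ and an integer $c$. It stands for one arc of capacity $u$ and cost $c$ from each $a\in A$ to each $b\in B$. A *block network* is a node set $V$ with a list of blocks $(A_i,B_i,u_i,c_i)$. Its *size* is $N=|V|+\sum_i(|A_i|+|B_i|)$.

Different blocks may create parallel arcs, and an ordinary arc is a block with $|A|=|B|=1$. There are at most $N^2$ arcs.

The flow on a block is a matrix $F\in[0,u]^{A\times B}$. Flow conservation and cost depend only on its *margins*, the vector $x$ of row sums and the vector $y$ of column sums. We therefore represent a flow by the margins of its blocks, and call it *integral* if they are integers. The possible margins of a block form the polytope $uP(A,B)$, where
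$$
P(A,B)=\{(F\mathbf 1,\ F^{\top}\mathbf 1):F\in[0,1]^{A\times B}\}.
$$

A block of unit capacity has cut function $f(S)=|S\cap A|\,|B\setminus S|$. This resembles the cut function of a clique, for which [23] gives a constant-factor model of linear size. Directed bicliques behave very differently.

**Proposition 1.** *If a graph models a function $\hat f$ with $f\le\hat f\le\alpha f$, then it has at least $|A||B|/\alpha$ arcs.*

### 3.2 Square-root gadgets

Suppose we saturate an $i\times j$ rectangle in a block of unit capacity. The total flow is $T=ij$. Writing $\rho=j/i$, each row carries $\sqrt{\rho T}$ and each column carries $\sqrt{T/\rho}$. If capacities may grow as $\sqrt T$, one gadget can serve all rectangles of a given shape, whatever their size. Only the shape $\rho$ must then be discretized. Put $\Lambda=\lceil\log_2(N+1)\rceil$.

**Definition 2.** A *square-root gadget* of shape $\rho$ for the block $(A,B,u,c)$ has two new nodes $h',h''$, joined by an arc $(h',h'')$ of cost $c$ called the *spine*. Its other arcs, the *spokes*, have cost zero. There is a spoke $e=(a,h')$ with parameter $\kappa_e=u\rho$ for each $a\in A$, and a spoke $e=(h'',b)$ with parameter $\kappa_e=u/\rho$ for each $b\in B$.

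The *combined gadget* of the block consists of the gadgets of shapes $4^j$ for all integers $|j|\le\Lambda$. Replacing every block by its combined gadget gives the *gadget network*.

Let $h(e)$ be the spine of spoke $e$. Consider a nonnegative flow $z$ that is conserved at the new nodes. Its *load* is the least $\sigma\ge0$ such that
$$
z_e^2\le\sigma\,\kappa_e\,z_{h(e)}\qquad\text{for every spoke }e. \tag{2}
$$
Load scales linearly with $z$. It is subadditive by the Cauchy–Schwarz inequality, and hence convex. The margins of $z$ on a combined gadget are the total amounts leaving each $a\in A$ and entering each $b\in B$.

**Theorem 2.** *Every flow of load at most $1/(3\Lambda)$ on the combined gadget has margins in $uP(A,B)$. Conversely, every point of $uP(A,B)$ is the pair of margins of a flow of load at most $2\Lambda$.*

Thus $O((|A|+|B|)\log N)$ arcs describe a block to within a factor $O(\log^2N)$. By Proposition 1, fixed capacities cannot achieve this for large blocks.

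### 3.3 Optimizing over the gadget network

Constraint (2) couples different arcs, so flow algorithms for separable convex costs do not apply. We minimize a potential function that contains a high power of each ratio $z_e^2/(\kappa_ez_{h(e)})$. The method follows the $\ell_1$ interior point framework of Chen et al. [8], including its power barrier, and uses the min-ratio cycle data structure of [7]. Liu [18] used high powers of single arc flows in this framework. The new point is that our coupled terms also admit a good descent direction (Lemma A.2).

**Theorem 3.** *Consider a gadget network with at most $M$ nodes and arcs. Let $\mathrm{OPT}$ be the maximum of $-c^\top z$ over nonnegative circulations of load at most $1$. Suppose we are given $\Delta\ge\max\{1,\mathrm{OPT}\}$ and $\varepsilon\in(0,1]$, and that all of $\kappa_e,1/\kappa_e,|c_e|,\Delta,1/\varepsilon$ are at most $M^{O(1)}$. In $M^{1+o(1)}/\varepsilon$ deterministic time we can find a nonnegative circulation $z$ of load at most $16$ with*
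$$
c^\top z\le-\mathrm{OPT}/2+\varepsilon\Delta .
$$
*Its entries are integer multiples of $2^{-k}$ for some $k=\log^{O(1)}M$.*

### 3.4 Keeping the residual network small

Theorems 2 and 3 recover a $1/\log^{O(1)}N$ fraction of the available decrease in cost. To repeat this step we need a short description of the residual network. An arbitrary flow does not have one, but we may replace each matrix by any other feasible matrix with the same margins.

Given an ordering of $B$, a *fan* is a set of arcs of equal integer capacity from one node outside $B$, its *apex*, to all nodes in an interval of $B$.

**Lemma 4.** *Suppose we are given $K$ fans into $B$ with capacities at most $U$, and fans with the same apex have disjoint intervals. In $\tilde O(K+|B|)$ time we can build blocks, of total size $\tilde O(K+|B|)$ and capacities at most $U$, that give every pair of nodes the same total capacity as the fans do. If all fans have capacity one, these blocks are arc-disjoint.*

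The next lemma is a capacitated form of Ryser's construction [21], with a bound on the size of its output.

**Lemma 5.** *Given integer margins $(x,y)\in uP(A,B)$ with $u\le U$, we can find in $\tilde O(|A|+|B|)$ time an ordering of $B$ and an integer matrix in $[0,u]^{A\times B}$ with these margins. Its rows are given as at most $5|A|+|B|$ constant intervals in total.*

Let $f$ be an integral circulation, and apply Lemma 5 to each block. The forward residual capacities $u-F_{ab}$ form fans of cost $c$. The backward capacities $F_{ab}$ form reversed fans of cost $-c$. Lemma 4 turns these into the *residual block network* of $f$, which has size $\tilde O(N)$.

Its minimum circulation cost is the optimal cost minus the cost of $f$. To add one of its circulations to $f$, we add the margins of the forward blocks and subtract those of the backward blocks.

Finally, we restore integrality one bit at a time, as in Cohen's flow rounding [9].

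**Lemma 6.** *Given a circulation in a block network with capacities at most $U$, whose margins are multiples of $2^{-k}$, we can find an integral circulation of no greater cost in $N(k+\log NU)^{O(1)}$ time.*

## 4 Runtime Analysis and Comparison

Algorithm 1 combines these steps. Repeatedly solving a graph approximation of a residual problem is also the strategy of Axiotis et al. [1] for decomposable submodular functions. Their graphs have size quadratic in the support of each component.

> **Algorithm 1: BlockFlow**
>
> **Input:** a block network with capacities at most $U$ and absolute costs at most $C$, where $U,C\le N^{O(1)}$.
>
> **Output:** an integral circulation of minimum cost.
>
> Set $f\leftarrow0$ and $D\leftarrow N^2UC$. Let $\beta$ be the power of two in $[48\Lambda,96\Lambda)$. While $D\ge1$:
>
> 1. Build the residual block network of $f$ and its gadget network.
> 2. Compute $z$ by Theorem 3, with $\Delta=3\Lambda D$ and $\varepsilon=1/(48\Lambda^2)$.
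> 3. Add $z/\beta$ to $f$, and round the result by Lemma 6.
> 4. Set $D\leftarrow(1-1/(512\Lambda^2))D$.
>
> Return $f$.

Larger capacities are handled by scaling [12].

**Theorem 7.** *Consider a block network of size $N$, with capacities at most $U$ and costs at most $N^{O(1)}$ in absolute value. An integral minimum-cost circulation can be computed deterministically in $N^{1+o(1)}\log^{O(1)}U$ time. The same bound holds for a minimum-cost maximum $s$-$t$ flow and for a minimum $s$-$t$ cut.*

Horn's network is a block network of size $\tilde O(n)$, so Theorem 7 decides feasibility. Writing out a schedule needs one more step, because applying McNaughton's rule in every interval can produce quadratically many pieces. We use the flow only to divide each job among $O(\log n)$ subwindows from a laminar family. These subjobs can then be scheduled greedily.

**Theorem 8.** *Preemptive deadline scheduling on identical machines can be solved deterministically in $n^{1+o(1)}\log^{O(1)}U$ time. The algorithm returns either an explicit schedule with $O(n\log n)$ preemptions, or a set $S$ for which the expression in (1) is less than $\sum_jp_j$. For uniform machines with $q$ distinct speeds, feasibility can be decided in $q\,n^{1+o(1)}\log^{O(1)}U$ time.*

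**Competing runtime guarantees.** Table 1 lists the best earlier bounds that we know for general windows and an arbitrary number of machines. All of them build the networks of Section 2 explicitly. For identical machines each term of (1) is a single gadget, so the reduction of [23] also produces a graph of quadratic size. Theorem 8 saves a factor $n^{1-o(1)}$ in both columns.

*Table 1: Time to decide feasibility, omitting factors $\log^{O(1)}U$. Only the first row is strongly polynomial.*

| Method | Identical machines | Uniform machines |
|---|---|---|
| Classical maximum flow [11, 14, 22] | $O(n^3)$ | $O(mn^3)$ |
| Dense maximum flow, randomized [3] | $\tilde O(n^2)$ | $\tilde O(qn^2)$ |
| Almost-linear maximum flow [2, 8] | $n^{2+o(1)}$ | $q\,n^{2+o(1)}$ |
| **Theorem 8, deterministic** | $n^{1+o(1)}$ | $q\,n^{1+o(1)}$ |

## 5 Further Applications

**Scheduling objectives.** Several optimization problems built on Horn's network [16, 22] inherit the new bound.

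**Corollary 9.** *For identical machines, each of the following can be computed exactly in $n^{1+o(1)}\log^{O(1)}U$ time:*

1. *the least number of machines that admits a schedule;*
2. *the minimum possible maximum lateness;*
3. *schedulable amounts $x_j\in[0,p_j]$ that maximize $\sum_jw_jx_j$, for given weights $w_j\ge0$.*

**Matrices and geometric graphs.** Many dense graphs have small biclique partitions [4, 6, 15]. The geometric flow algorithms of [4, 5] place capacities on nodes. Theorem 7 allows capacities on edges.

**Corollary 10.** *Whether an $n\times n$ binary matrix exists with given margins and $k$ prescribed zeros can be decided in $(n+k)^{1+o(1)}$ time. A minimum $s$-$t$ edge cut can be found in $n^{1+o(1)}$ time in the intersection graph of $n$ given axis-parallel boxes of fixed dimension, and in $n^{4/3+o(1)}$ time for $n$ given unit disks.*

## 6 Conclusion and Discussion

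A capacitated directed biclique has no good sparse model with fixed capacities, but logarithmically many square-root gadgets approximate it well. This is enough to compute exact flows in time almost linear in a biclique description, and it removes the quadratic barrier for preemptive deadline scheduling.

The results have several limitations. The algorithm is weakly polynomial, and the flow theorem assumes polynomially bounded costs. The factor $N^{o(1)}$ inherited from [7] is large, and we make no claim about practical speed. For uniform machines we decide feasibility but do not write out a schedule. It would be interesting to remove the factor $q$ in that case, and to prove Theorem 3 using only a few calls to a static flow algorithm.

## Appendix A. Proofs of the Main Results

### A.1 The lower bound for fixed capacities

**Proof of Proposition 1.** Call an arc *heavy* if its capacity exceeds $\alpha$. For $a\in A$ and $b\in B$, the set $S=\{a\}\cup(B\setminus\{b\})$ has $f(S)=1$. Some cut of capacity at most $\alpha$ therefore separates $\{s,a\}$ from $\{b,t\}$. It follows that no path of heavy arcs leads from $A\cup\{s\}$ to $B\cup\{t\}$.

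Let $X$ be the set of nodes reachable from $A\cup\{s\}$ along heavy arcs. Then $\mathbf{cut}(X)\ge\hat f(A)\ge|A||B|$. Every arc leaving $X$ has capacity at most $\alpha$, so there are at least $|A||B|/\alpha$ of them. ∎

### A.2 Approximating a block

**Proof of Theorem 2.**

*First direction: gadget flows fit in the block.* Take one gadget with margins $(x,y)$, spine flow $T>0$ and load at most $\sigma$. The matrix $xy^\top/T$ has margins $(x,y)$. By (2), its entries are at most
$$
\sqrt{\sigma u\rho T}\,\sqrt{\sigma uT/\rho}\,/\,T=\sigma u .
$$
There are $2\Lambda+1\le3\Lambda$ gadgets, and adding their matrices proves the claim.

*Second direction: block flows fit in the gadgets.* By convexity of the load, it suffices to treat a vertex of $uP(A,B)$. A vertex is the unique maximizer of some linear function $\sum_a\phi_ax_a+\sum_b\psi_by_b$. It is therefore the pair of margins of the matrix that equals $u$ where $\phi_a+\psi_b>0$ and zero elsewhere. Sort rows and columns by decreasing $\phi$ and $\psi$. The support becomes a *staircase*: each row is a prefix of the columns, and the row lengths are nonincreasing.

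Let $a$ be the middle row of the staircase and $j$ its length. Remove the rectangle formed by rows $\le a$ and columns $\le j$. What remains is a staircase in rows $<a$ and columns $>j$, and a staircase in rows $>a$ and columns $\le j$. These share no row or column, and each has at most half as many rows. Recursing partitions the support into at most $\Lambda$ levels of rectangles. Rectangles in one level share no row or column.

Route each nonempty $i\times j$ rectangle through a gadget with $\rho/2\le j/i\le2\rho$. It sends $T=uij$ over the spine, $uj$ over each of its row spokes, and $ui$ over each of its column spokes. We have
$$
(uj)^2=u(j/i)T\le2u\rho T,\qquad (ui)^2=u(i/j)T\le2(u/\rho)T .
$$
Other rectangles of the same level use different spokes and can only increase the spine flow. Each level thus has load at most $2$, and subadditivity gives the bound $2\Lambda$. ∎

### A.3 Optimizing over the gadget network

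This subsection proves Theorem 3.

**Setup.** Delete all arcs that lie on no directed cycle, since they carry no flow in any circulation. If no arc remains, return zero. Every remaining spoke keeps its spine, and every remaining spine keeps some spokes.

Choose a power of two $R=M^{O(1)}$ that is at least each of $2^{10},M,\kappa_e,1/\kappa_e,|c_e|,\Delta,1/\varepsilon$. Put $\nu=6\log_2R\ge60$. Then
$$
t\ge R^{-6}\ \Rightarrow\ t^{-1/\nu}\le2,\qquad\quad 0<t\le R^4\ \Rightarrow\ t^{-1/\nu}\ge2^{-2/3}>\tfrac12 . \tag{3}
$$

In each strongly connected component, fix a root, an out-tree and an in-tree. For each arc, send one unit from the root to its tail, across the arc, and back to the root. Subtree sums compute the resulting circulation in linear time, and its entries lie in $[1,3M]$. Let $z^0$ be this circulation multiplied by $R^{-5}$. Since $z^0_e\le z^0_{h(e)}$, its load is at most $\max_e z^0_e/\kappa_e\le1$. Also $|c^\top z^0|\le3R^{-2}\le\varepsilon\Delta$.

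For the analysis, let $z^*$ be the average of $z^0$ and a circulation attaining $\mathrm{OPT}$. Then
$$
\operatorname{load}(z^*)\le1,\qquad z^*_e\ge R^{-6}\ \text{ for all }e,\qquad c^\top z^*\le-\mathrm{OPT}/2+\varepsilon\Delta/2 . \tag{4}
$$

**The potential.** For a positive vector $z$, let $\sigma_e(z)=z_e^2/(\kappa_ez_{h(e)})$ and define
$$
\Phi(z)=\frac{M}{\varepsilon\Delta}\,c^\top z+\sum_{\text{spokes }e}\Big(z_e^{-1/\nu}+z_{h(e)}^{-1/\nu}+\big(\sigma_e(z)/8\big)^{\nu}\Big).
$$
We call the three terms of each summand *monomials*. Write $g(z)=\nabla\Phi(z)$. For any arc $e$, let its *length* $\ell_e(z)$ be the sum of the monomials that involve $z_e$, divided by $z_e$. Write $\|\delta\|_\ell=\sum_e\ell_e|\delta_e|$. By (3), $\Phi(z^0)\le M+5M=6M$.

**Lemma A.1.** *If $z$ is a positive circulation with $\Phi(z)\le6M$, then its load is at most $16$, $\Phi(z)\ge-16M/\varepsilon$, and $R^{-3\nu}\le z_e\le R^4$ for all $e$.*

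**Proof.** Let $\sigma$ be the load. Since $z/\sigma$ has load one, $c^\top z\ge-\sigma\Delta$. The monomials therefore sum to at most $6M+\sigma M/\varepsilon$. If $\sigma>16$, this gives
$$
\sigma R^6/16=(\sigma/8)\,2^{\nu-1}\le(\sigma/8)^\nu\le2\sigma R^2,
$$
which is false. Hence $\sigma\le16$ and $\Phi(z)\ge-16M/\varepsilon$.

Each monomial is now at most $22R^2\le R^3$, so $z_e\ge R^{-3\nu}$ on every arc. Summing (2) in square-root form over the spokes entering a spine $h$ gives $z_h\le M\sqrt{16Rz_h}$, so $z_h\le R^4$. No spoke carries more than its spine. ∎

**Lemma A.2.** *Let $z$ be a positive circulation with $\Phi(z)\le6M$ and $c^\top z>c^\top z^*+\varepsilon\Delta/2$. Then $\delta=z^*-z$ is nonzero and*
$$
g(z)^\top\delta\le-\frac1{2\nu}\|\delta\|_{\ell(z)} .
$$

**Proof.** The costs of $z$ and $z^*$ differ, so $\delta\ne0$. Fix a spoke $e$ with spine $h$, and let $\mu_1,\mu_2,\mu_3$ be its three monomials at $z$. Put
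$$
a=z^*_e/z_e,\qquad b=z^*_h/z_h,\qquad X=\mu_1|a-1|+\mu_2|b-1|,\qquad Y=|a-1|+|b-1| .
$$
These monomials contribute $X+\mu_3Y$ to $\|\delta\|_{\ell(z)}$. Their derivatives in direction $\delta$ are
$$
D_1=-\mu_1(a-1)/\nu,\qquad D_2=-\mu_2(b-1)/\nu,\qquad D_3=\nu\mu_3\big(2(a-1)-(b-1)\big).
$$

If $a\ge1$, then $D_1=-\mu_1|a-1|/\nu$. If $a<1$, then $z_e>z_e^*\ge R^{-6}$, so $\mu_1\le2$ and $D_1\le(4-\mu_1|a-1|)/\nu$. The same reasoning applies to $D_2$, and so
$$
D_1+D_2\le(8-X)/\nu . \tag{5}
$$
We claim that
$$
D_3\le(X-\mu_3Y)/(2\nu). \tag{6}
$$

*Case 1: $\sigma_e(z)\ge4$.* By (4), $1\ge\sigma_e(z^*)=\sigma_e(z)a^2/b$. Thus $1+b\ge1+4a^2\ge4a$. It follows that
$$
2a-b-1\le-\tfrac12(1+b),\qquad Y\le a+b+2\le\tfrac94(1+b).
$$
Hence $D_3\le-\tfrac{2\nu}9\mu_3Y$, which implies (6).

*Case 2: $\sigma_e(z)<4$.* Now $\mu_3<2^{-\nu}$, while $\mu_1,\mu_2\ge1/2$ by (3) and Lemma A.1. Therefore
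$$
D_3+\frac{\mu_3Y}{2\nu}\le(2\nu+1)2^{-\nu}\,Y\le\frac{Y}{4\nu}\le\frac X{2\nu},
$$
which is (6).

Add (5) and (6) over all spokes. The linear term of $\Phi$ has derivative less than $-M/2$ in direction $\delta$. We obtain
$$
g(z)^\top\delta\le-\frac M2+\frac{8M}\nu-\frac1{2\nu}\|\delta\|_{\ell(z)},
$$
and $8/\nu<1/2$. ∎

**Lemma A.3.** *Let $\bar z$ be positive and $|z_e-\bar z_e|\le\zeta\bar z_e$ for all $e$, where $\zeta\le1/(16\nu)$. Then for all $e$,*
$$
|\ell_e(z)-\ell_e(\bar z)|\le16\nu\zeta\,\ell_e(\bar z),\qquad |g_e(z)-g_e(\bar z)|\le32\nu^2\zeta\,\ell_e(\bar z).
$$

**Proof.** We have $|\ln(z_e/\bar z_e)|\le2\zeta$ for all $e$. For a monomial $\mu$, the exponents of $\mu/z_e$ have absolute values summing to at most $4\nu$. So $\mu/z_e$ changes by a relative amount at most $\exp(8\nu\zeta)-1\le16\nu\zeta$. The length $\ell_e$ is a sum of such terms. The gradient $g_e$ is a constant plus a combination of the same terms, with coefficients at most $2\nu$ in absolute value. ∎

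**The data structure.** We use the fully dynamic min-ratio cycle structure of Chen, Kyng, Liu, Meierhans and Probst Gutenberg. Suppose each arc has a length $\tilde\ell_e>0$ and a gradient $\tilde g_e$. A closed walk $W$ may traverse arcs in either direction. Let $\tilde\ell(W)$ be the sum of the lengths along it, and $\tilde g(W)$ the sum of the gradients, negated on backward traversals.

**Theorem A.4** ([7, Section 3]). *Let $G$ have at most $M$ nodes and arcs, with lengths and gradients given as fixed-point numbers of $\log^{O(1)}M$ bits. For some $\gamma=M^{o(1)}$, a deterministic data structure processes any $t$ adaptive changes to the length and gradient of single arcs in total time $(M+t)\gamma$. It maintains the following.*

1. *An explicit forest mapped into $G$. Each forest edge either is a copy of an arc joining the images of its ends, or has both ends mapped to one node. Each arc has at most $\gamma$ copies.*
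2. *A closed walk $W$, given as at most $\gamma$ forest paths and $\gamma$ single arcs, such that*
$$
\frac{\tilde g(W)}{\tilde\ell(W)}\le\frac1\gamma\,\min_{\delta}\frac{\tilde g^\top\delta}{\|\delta\|_{\tilde\ell}},
$$
*where $\delta$ ranges over nonzero signed circulations.*

The flow solver built on this structure in [7, Theorem 3.8] updates an arc only after reporting a change in its flow. We must also update spokes when only their spine has changed. We therefore use the underlying structure directly and describe the flow maintenance below.

**The algorithm.** Set $\eta=1/(32\nu\gamma)$ and $\xi=\eta/(128\nu^2)$. We keep a circulation $z$ and an explicit *snapshot* $\bar z$, both initially $z^0$. Each $\bar z_e$ is a current or earlier value of $z_e$. Before every step we ensure that
$$
|z_e-\bar z_e|\le\xi\bar z_e\qquad\text{for all }e. \tag{7}
$$
The data structure stores rounded values $\tilde g,\tilde\ell$ of $g(\bar z),\ell(\bar z)$. Let $w_e=1$ for a spoke, and for a spine let $w_e$ be its number of spokes. By (3) and Lemma A.3 with $\zeta=2\xi$, every $z'$ with $|z'_e-\bar z_e|\le2\xi\bar z_e$ for all $e$ satisfies
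$$
|g_e(z')-\tilde g_e|\le\eta\tilde\ell_e,\qquad \tilde\ell_e\le2\ell_e(z'),\qquad \tilde\ell_e\ge\frac{w_e}{2\bar z_e}. \tag{8}
$$
Without rounding, each inequality holds with a constant factor to spare. As long as Lemma A.1 applies to the iterates, $\log^{O(1)}M$ bits therefore suffice.

While $\tilde g(W)\le-4\eta\,\tilde\ell(W)$, the algorithm takes the following step. It pushes $\tau$ units around $W$, where $\tau$ is the power of two with $\xi/4<\tau\tilde\ell(W)\le\xi/2$, and then restores (7). When the condition fails, it returns $z$.

**Number of steps.** By (8), a step changes $z_e$ by at most $\xi/(2\tilde\ell_e)\le\xi\bar z_e$. So $z$ stays positive, and (8) holds along the whole step. Integrating the gradient, $\Phi$ changes by at most
$$
\tau\big(\tilde g(W)+\eta\tilde\ell(W)\big)\le-3\eta\xi/4 .
$$
By induction, $\Phi\le6M$ throughout, so Lemma A.1 always applies. It bounds the load by $16$ and the number of steps by $O(M/(\varepsilon\eta\xi))=M^{1+o(1)}/\varepsilon$. Every $\tau$ is a power of two that is at least $2^{-\log^{O(1)}M}$. Hence $z$ is an exact circulation with the stated precision.

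**Quality of the output.** Suppose $c^\top z>c^\top z^*+\varepsilon\Delta/2$. Lemma A.2 and (8) give
$$
\tilde g^\top\delta\le-\Big(\frac1{4\nu}-\eta\Big)\|\delta\|_{\tilde\ell}\le-\frac1{8\nu}\|\delta\|_{\tilde\ell}.
$$
Then $W$ has ratio at most $-1/(8\nu\gamma)=-4\eta$, and the algorithm does not stop. By (4), the output therefore has cost at most $-\mathrm{OPT}/2+\varepsilon\Delta$.

**Maintaining the snapshot.** Store the forest in link-cut trees. Each copy of an arc $e$ has two counters: the net flow pushed over it, and the total amount pushed over it in either direction. The arc itself has one more such pair. That pair records pushes in which $e$ is listed as a single arc, and it absorbs the counters of copies that leave the forest. Thus $z_e-\bar z_e$ is the sum of at most $\gamma+1$ net counters.

Whenever a total counter of $e$ reaches $\xi\bar z_e/(2\gamma)$, we *refresh* $e$. This means setting $\bar z_e=z_e$, clearing the counters of $e$, and updating the affected lengths and gradients. When no counter has reached its threshold, (7) holds. Path additions implement the pushes. Path-minimum queries on threshold minus counter find the arcs to refresh, in polylogarithmic amortized time each.

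Refreshing a spoke affects only that spoke and one summand in the length and gradient of its spine. Refreshing a spine affects the spine and all its spokes. In both cases there are at most $2w_e$ changes to the data structure.

Since the previous refresh of $e$, or since the start, at least $\xi\bar z_e/(2\gamma)$ units have been pushed over it. By the last inequality in (8), these pushes contributed at least $\xi w_e/(4\gamma)$ to the sum of $\tau\tilde\ell(W)$ over all steps. Each step adds at most $\xi/2$ to that sum. So there are $O(\gamma)$ changes per step on average.

Each step and each refresh needs $O(\gamma)$ further tree operations. The number of changes to the forest is bounded by the runtime in Theorem A.4. The total time is $M^{1+o(1)}/\varepsilon$, which proves Theorem 3. ∎

### A.4 Residual networks and rounding

**Proof of Lemma 4.** Build a balanced binary tree on $B$, and call the leaf set of a tree node a *canonical interval*. The canonical intervals have total size $O(|B|\log 2|B|)$. Every interval is a disjoint union of $O(\log 2|B|)$ of them, and we split each fan accordingly.

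For each canonical interval $J$ and each bit position $k$, collect the apexes of the pieces on $J$ whose capacity has bit $k$ set. If there are any, create a block of capacity $2^k$ from them to $J$. By the disjointness assumption, no apex occurs twice in a block. For unit fans only $k=0$ occurs, and each arc lies in exactly one block. ∎

**Proof of Lemma 5.** An integer matrix with these margins exists, by integrality of network flows. Order $B$ so that $y$ is nonincreasing. We fix the rows one at a time, and $y$ denotes the remaining column sums. We maintain that $y$ is nonincreasing and that the remaining rows can be completed.

*Choosing a row.* If $x_a=0$, row $a$ is zero. Otherwise put
$$
\pi_b(\theta)=\min\{u,\max\{0,y_b-\theta\}\},\qquad\pi(\theta)=\sum_b\pi_b(\theta).
$$
Since a completion exists, $\pi(0)\ge x_a$. Let $\theta\ge0$ be the largest integer with $\pi(\theta)\ge x_a$. The set $J=\{b:\theta<y_b\le\theta+u\}$ is an interval of size $\pi(\theta)-\pi(\theta+1)$. Define the row $\psi$ by starting from $\pi_b(\theta+1)$ and adding one in the last $x_a-\pi(\theta+1)$ columns of $J$.

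The vector $y-\psi$ equals $y_b-u\ge\theta+1$ to the left of $J$. Inside $J$ it equals $\theta+1$ and then $\theta$. To the right it equals $y_b\le\theta$. So it is nonincreasing, and
$$
\psi_b>0\ \Rightarrow\ y_b-\psi_b\ge\theta,\qquad\quad\psi_b<u\ \Rightarrow\ y_b-\psi_b\le\theta+1. \tag{9}
$$

*A completion still exists.* Take an integer completion $F$ whose row $a$ is closest to $\psi$ in $\ell_1$ distance. If the two differ, there are columns with $F_{ab}<\psi_b$ and $F_{ab'}>\psi_{b'}$. By (9),
$$
y_b-F_{ab}\ge\theta+1>\theta\ge y_{b'}-F_{ab'} .
$$
Some other unfixed row $a'$ therefore has $F_{a'b}>F_{a'b'}$. Increase $F_{ab}$ and $F_{a'b'}$ by one, and decrease $F_{ab'}$ and $F_{a'b}$ by one. This gives a closer completion, a contradiction.

*Size and time.* Suppose $J$ consists of $k$ maximal runs of equal values of $y$. Then $\psi$ consists of at most $k+3$ constant intervals, and the number of runs of $y$ increases by at most $2-k$. The values of $k$ over all rows thus sum to at most $|B|+2|A|$, which gives the stated count.

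Keep $y$ in a tree supporting range additions and range sums. Because $y$ is sorted, binary search finds $\pi(\theta)$, $\theta$ and each run of $J$ in polylogarithmic time. Each constant interval of $\psi$ costs one range addition. ∎

**Proof of Lemma 6.** It suffices to reduce $k\ge1$ by one. Multiply flows and capacities by $2^k$, so that the margins are integers and the capacities are even. Apply Lemma 5 to each block. The arcs with odd flow form fans. By Lemma 4 they can be partitioned into bicliques, each inside one block, whose total size is $N\log^{O(1)}N$.

From each biclique, remove at most one row and one column so that both sides have even size. Call the rest its *core*, and list the removed arcs explicitly. Adding $+1$ and $-1$ in a checkerboard pattern makes every flow on the core even. This changes no margin, so it need not be carried out.

By conservation, every node meets an even number of odd arcs. It also meets an even number of core arcs. The listed arcs therefore split into undirected cycles. Push one unit around each cycle in a direction that does not increase the cost, and update the margins.

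Each odd flow lay strictly between zero and an even capacity, and has changed by exactly one. So the new circulation is feasible and all its margins are even. ∎

### A.5 Guarantees for BlockFlow

**Proof of Theorem 7.**

*Polynomially bounded capacities.* Let $\Gamma$ be the cost of $f$ minus the optimal cost. We show that Algorithm 1 maintains $\Gamma\le D$. This holds initially.

The sides of every residual block are subsets of $V$, so the same $\Lambda$ serves in every round. The gadget network has $\tilde O(N)$ nodes and arcs. Both directions of Theorem 2 preserve margins, and hence conservation and cost. Therefore
$$
\Gamma/(2\Lambda)\le\mathrm{OPT}\le3\Lambda\Gamma\le\Delta .
$$
Theorem 3 returns $z$ with $c^\top z\le-\Gamma/(4\Lambda)+D/(16\Lambda)$. The load of $z/\beta$ is at most $1/(3\Lambda)$, so its margins form a circulation in the residual block network. After adding it and rounding, the new gap is at most
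$$
\Gamma\Big(1-\frac1{4\Lambda\beta}\Big)+\frac D{16\Lambda\beta}\le D\Big(1-\frac3{16\Lambda\beta}\Big)\le D\Big(1-\frac1{512\Lambda^2}\Big).
$$
After $O(\log^3N)$ rounds, each taking $N^{1+o(1)}$ time, we have $\Gamma<1$. Since $\Gamma$ is an integer, $f$ is optimal.

*Large capacities.* We solve the problem for capacities $\lfloor u_i/2^k\rfloor$, with $k$ decreasing from $\lfloor\log_2U\rfloor+1$ to $0$. In the first phase the zero flow is optimal. In each later phase, realize the previous optimum by Lemma 5 and double it. The resulting arc flow $F$ is optimal for the doubled capacities $u'$. The current capacities exceed $u'$ by at most one.

Let $F^*$ be an integral optimum for the current capacities that is closest to $F$ in $\ell_1$ distance. Decompose $F^*-F$ into simple unit cycles that agree with it in sign. Each cycle has negative cost, since otherwise removing it from $F^*$ would give a closer optimum. Each cycle must then increase the flow on an arc with $F_e=u'_e$, since otherwise it would improve $F$ under the capacities $u'$. Such an arc is increased by at most one cycle. So there are at most $N^2$ cycles, and $\|F^*-F\|_\infty\le N^2$.

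We may therefore reduce the capacity of every residual fan of $F$ to at most $N^2$ without changing the optimum. Lemma 4 gives a block network of size $N\log^{O(1)}N$ with polynomially bounded capacities. We solve it by Algorithm 1 and add the result to $F$.

*Flows and cuts.* Add an arc from $t$ to $s$ with capacity $N^2U+1$ and cost $-(NC+1)$, where $C$ bounds the absolute costs. Any simple augmenting $s$-$t$ path would close a negative cycle with this arc. An optimal circulation thus gives a maximum flow, and one of least cost. The nodes reachable from $s$ in the residual block network, without the added arc, form a minimum cut. A graph search finds them while scanning each block once. ∎

### A.6 Guarantees for scheduling

**Proof of Theorem 8.**

*The block network.* Build a balanced binary tree on the intervals $I_k$, and split each window into $O(\log n)$ canonical intervals. Let $A_J$ be the set of jobs whose decomposition contains the canonical interval $J$. For each $J$ and bit position $b$, create a block of capacity $2^b$ from $A_J$ to
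$$
\{k\in J:\text{ bit $b$ of }|I_k|\text{ is set}\},
$$
omitting blocks with an empty side. The total capacity from job $j$ to node $k$ is then $|I_k|$ if $j\in E_k$, and zero otherwise. With the source and sink arcs, this is Horn's network as a block network of size $\tilde O(n)$.

For uniform machines, repeat the construction for each of the $q$ indices $i$, using the bits of $(v_i-v_{i+1})|I_k|$. Theorem 7 now decides feasibility within the stated bounds. For an infeasible instance on identical machines, the jobs on the source side of a minimum cut form the required set $S$.

*Subjobs.* Suppose the machines are identical and the instance is feasible. For $j\in A_J$, the margins give the integer amount that job $j$ sends through the blocks of $J$. If it is positive, create a *subjob* of this length whose window is the time span of $J$. There are $n'=O(n\log n)$ subjobs.

The integral flow shows that the subjobs have a feasible schedule in unit time slots. Subjobs of the same job have disjoint windows, so any schedule of the subjobs is a schedule of the jobs.

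Process the tree from the leaves up, and fix the subjobs of each tree node one at a time. The *occupancy* of a slot is the number of fixed subjobs that use it. A subjob of length $x$ takes the $x$ slots of least occupancy in its window, with ties broken in favor of earlier slots.

*The greedy rule is feasible.* We show that the fixed subjobs always extend to a feasible schedule. Take an extension in which the current subjob $a$ uses as many of its greedy slots as possible. Suppose it misses a greedy slot $b$ and uses a nongreedy slot $b'$. The occupancy of $b$ is at most that of $b'$.

If a machine is idle in slot $b$, move $a$ from $b'$ to $b$. Otherwise $b$ holds at least as many unfixed subjobs as $b'$. Since $a$ runs in $b'$ and not in $b$, some unfixed subjob $a'$ runs in $b$ and not in $b'$. The window of $a'$ meets that of $a$, and $a'$ is processed later, so its window contains that of $a$. We can therefore exchange $a$ and $a'$ in these two slots. Both cases contradict the choice of the extension.

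*Number of pieces.* Let $O_i$ be the set of slots in the current window with occupancy at most $i$, so that $O_{-1}=\emptyset$. For a subjob of length $x$, choose $\theta$ with $|O_{\theta-1}|<x\le|O_\theta|$. For a suitable time $t$, the subjob receives
$$
X=\big(O_\theta\cap(-\infty,t)\big)\cup\big(O_{\theta-1}\cap[t,\infty)\big).
$$
A *boundary* of $X$ is a pair of adjacent slots of which exactly one lies in $X$. Let $\Psi$ be the sum, over all pairs of adjacent slots, of the absolute difference in occupancy. Fixing $X$ changes $\Psi$ only at boundaries.

At most three boundaries lie at $t$ or at an end of the window, and each raises $\Psi$ by at most one. At every other boundary the chosen slot had strictly smaller occupancy, so $\Psi$ falls by one. Since $\Psi$ starts at zero and stays nonnegative, there are at most $6n'$ boundaries in total. The schedule thus has at most $3n'$ uninterrupted pieces. At most $m$ pieces overlap at any time, so a sweep assigns each piece to one machine.

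*Time.* We use the cut-and-recombine operation of Gonzalez and Sahni [13]. Suppose $K$ pieces already lie in the window of a tree node when we reach it. A sweep builds the sets $O_i$ that are not the whole window, as lists of $O(K+1)$ intervals in total. Sets equal to the whole window are created when needed. Store each list in a balanced tree that records lengths, and store the sequence $O_{-1},O_0,\dots$ in another balanced tree.

Binary searches find $\theta$ and $t$. Splitting $O_{\theta-1}$ and $O_\theta$ at $t$ and joining the parts produces $X$ and
$$
Y=\big(O_{\theta-1}\cap(-\infty,t)\big)\cup\big(O_\theta\cap[t,\infty)\big).
$$
After $X$ is fixed, the new sets are $O'_i=O_{i-1}$ for $0\le i<\theta$, $O'_\theta=Y$, and $O'_i=O_i$ for $i>\theta$. So we replace $O_{\theta-1},O_\theta$ by $Y$ and put an empty set at the front of the sequence.

Each subjob takes $\tilde O(1)$ time, plus the time to list $X$, and creates $O(1)$ new intervals. The values of $K$ sum to $O(n')$ on each level of the tree. The total time after the flow computation is $\tilde O(n)$. ∎

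### A.7 Further applications

**Proof of Corollary 9.** The number of machines is found by binary search with Theorem 8.

The optimal lateness $L^*$ is the least $L$ for which the deadlines $d_j+L$ are feasible. It has absolute value $O(nU)$. Let $L_0=\lceil L^*\rceil-1$. For $L\in[L_0,L_0+1]$, one weak ordering of the release times and shifted deadlines is valid throughout. Horn's network therefore has a fixed shape on this range, allowing intervals of length zero. Each $|I_k|$ is an affine function of $L$ with integer coefficients and slope $-1$, $0$ or $1$.

Each cut capacity is then affine with integer coefficients and slope at most $4n^2$ in absolute value. Some cut of positive slope has capacity exactly $\sum_jp_j$ at $L^*$, so $L^*$ is a fraction with denominator at most $4n^2$. Bisection to width less than $1/(32n^4)$, followed by continued fractions, recovers it. Each test scales the data to integers and applies Theorem 8.

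For the third problem, the achievable vectors of flows on the source arcs form a polymatroid [20]. By the greedy algorithm for polymatroids, an optimum remains optimal for the original weights if we replace the weights by their ranks $1,\dots,n$, breaking ties arbitrarily. Give each source arc the negative of its rank as cost. Add an arc of cost zero and capacity $\sum_jp_j$ from the sink to the source, and apply Theorem 7. ∎

**Proof of Corollary 10.** The allowed cells of the matrix form at most $n+k$ fans of capacity one. Apply Lemma 4, add source and sink arcs for the margins, and use Theorem 7.

For the geometric graphs we use the following results, as stated in [4, Theorems 1 and 2]. The incidences between $n$ points and $n$ axis-parallel boxes in $\mathbb R^d$ can be partitioned into bicliques of total size $O(n\log^dn)$. For $n$ points and $n$ congruent disks in the plane, the bound is $O(n^{4/3}\log n)$ [15]. Both partitions can be built within the same time bounds.

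Associate with each object a point and a range, so that two objects meet exactly when the range of the first contains the point of the second. For a box in $\mathbb R^d$, the point lists its $2d$ endpoints and the range is a box in $\mathbb R^{2d}$. For a disk, the point is its center and the range is the concentric disk of twice the radius.

Turn each biclique into a block of capacity one from ranges to points. Add an arc of capacity $n^2$ from each point to its own range. A minimum cut between the points of $s$ and $t$ has value less than $n$, so it cuts none of these added arcs. Moving a range to the sink side whenever its point is there cannot increase the cut. Thus the points on the source side give a minimum edge cut of the intersection graph, and Theorem 7 finds it. ∎
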